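# A Short Proof of the Sensitivity Theorem for Polyhedral Variational Inequalities and Traffic Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Patriksson and Rockafellar on the sensitivity of elastic demand traffic equilibria. Suppose that the costs and inverse demands are continuously differentiable, and that the Jacobian of the equilibrium mapping is positive definite on the span of the critical cone. Then the equilibrium is locally unique, Lipschitz continuous, and semidifferentiable in the parameter, with a piecewise linear derivative that is linear under strict complementarity. The proof discards the routes that are strictly too expensive, and then obtains existence, local uniqueness, Lipschitz continuity, and the derivative from one contraction estimate. No implicit function theorem, generalized differential calculus, or rank condition is used. The equilibrium is globally unique when the costs are monotone on the feasible flows. An example shows that monotonicity on the critical cone alone, as in the literal wording of the original theorem, does not give this last conclusion.

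## Introduction

We study how the solutions of

$$-f(\rho,x)\in N_C(x) \tag{1}$$

depend on a parameter $\rho\in\Re^m$. Here $C\subseteq\Re^n$ is a polyhedron, $N_C(x)=\{y\mid y^{\mathrm T}(c-x)\le 0 \text{ for all } c\in C\}$ for $x\in C$, and $N_C(x)=\emptyset$ otherwise. Let $S(\rho)$ be the solution set, and fix $x^*\in S(\rho^*)$. We assume throughout that $f$ is continuously differentiable near $(\rho^*,x^*)$. It need not be defined everywhere, and monotonicity always refers to points where it is defined. We write

$$f^*=f(\rho^*,x^*),\qquad B=\nabla_\rho f(\rho^*,x^*),\qquad M=\nabla_x f(\rho^*,x^*).$$

With $T_C(x^*)$ denoting the tangent cone, the *critical cone* is $K=T_C(x^*)\cap (f^*)^\perp$. The main hypothesis is

$$z^{\mathrm T}Mz>0,\qquad z\in(K-K)\setminus\{0\}. \tag{2}$$

Patriksson and Rockafellar (2003, Theorem 8) use (2) to analyze the sensitivity of traffic equilibria. Their proof rests on the theory of protoderivatives of Dontchev and Rockafellar (2002). Our purpose is to prove the result directly.

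The idea is easiest to state for traffic. A route that is strictly more expensive than a shortest one stays so under small perturbations, and can be discarded. Locally, what remains is a problem over $K$, and there (2) makes the usual projection iteration a contraction. The linearized iteration satisfies the same estimate, so the two fixed points agree to first order.

Beyond calculus and linear algebra, we use three facts.

- A cone is polyhedral if and only if it is finitely generated, and linear images of polyhedra are polyhedra (Rockafellar 1970, §19).
- The projection $P$ onto a nonempty closed convex set $Q$ is nonexpansive, and $x=P(x-y)$ if and only if $-y\in N_Q(x)$.
- A contraction of a nonempty closed subset of $\Re^n$ into itself has exactly one fixed point.

Section 1 carries out the reduction to $K$, and §2 proves the sensitivity result for (1). Section 3 describes the traffic models. In §4 we deduce the theorem of Patriksson and Rockafellar, compare the proof with earlier ones, and show that their monotonicity hypothesis cannot be confined to $K$ if global uniqueness is to hold.

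## 1. Reduction to the Critical Cone

We write $\operatorname{cone}\{a_j\}$ for the set of nonnegative combinations of the vectors $a_j$, with $\operatorname{cone}\emptyset=\{0\}$. Part (a) below is Wardrop's principle, with generators in the role of routes. Part (b) is the reduction lemma of Robinson (1984), which follows from (a) by inspecting signs.

**Lemma 1 (Cone Reduction).**

(a) *If $Q=\operatorname{cone}\{a_j\mid j\in J\}$ with $J$ finite, then $-y\in N_Q(x)$ if and only if*

$$y^{\mathrm T}a_j\ge0\ \text{ for all } j\in J,\qquad x\in\operatorname{cone}\{a_j\mid j\in J,\ y^{\mathrm T}a_j=0\}. \tag{3}$$

(b) *For all $(z,y)$ sufficiently near $(0,f^*)$,*

$$-y\in N_C(x^*+z)\iff -(y-f^*)\in N_K(z).$$

**Proof.** (a) If $-y\in N_Q(x)$, testing with the points $x+a_j$, $0$, and $2x$ of $Q$ gives $y^{\mathrm T}a_j\ge0$ and $y^{\mathrm T}x=0$. A nonnegative combination representing $x$ therefore uses only generators with $y^{\mathrm T}a_j=0$. Conversely, (3) gives $x\in Q$ and $y^{\mathrm T}c\ge0=y^{\mathrm T}x$ for all $c\in Q$.

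(b) Inequalities of $C$ that are inactive at $x^*$ stay inactive nearby. Hence $C-x^*$ agrees near $0$ with the polyhedral cone $T=T_C(x^*)$, and $N_C(x^*+z)=N_T(z)$ for small $z$. Write $T=\operatorname{cone}\{a_j\mid j\in J\}$ with $J$ finite. Since $-f^*\in N_T(0)$, every $(f^*)^{\mathrm T}a_j$ is nonnegative, so

$$K=\operatorname{cone}\{a_j\mid j\in J_0\},\qquad J_0=\{j\in J\mid (f^*)^{\mathrm T}a_j=0\}. \tag{4}$$

Let $y$ be near $f^*$. For $j\notin J_0$ we have $y^{\mathrm T}a_j>0$, so these indices can be deleted from (3). For $j\in J_0$ we have $y^{\mathrm T}a_j=(y-f^*)^{\mathrm T}a_j$. Thus (3) for $T$ and $y$ is the same condition as (3) for $K$ and $y-f^*$. □

## 2. Sensitivity Analysis for Polyhedral Variational Problems

The linearization of (1) in the direction $\rho'$ is the problem of finding $x'$ with

$$-(B\rho'+Mx')\in N_K(x'). \tag{5}$$

We call a mapping *piecewise linear* if its domain is a finite union of polyhedral cones, on each of which it agrees with a linear mapping. The *protoderivative* $DS(\rho^*\mid x^*)$ is the graphical limit, as $\lambda\downarrow0$, of the mappings $\rho'\mapsto\lambda^{-1}[S(\rho^*+\lambda\rho')-x^*]$.

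**Theorem 2 (Sensitivity Analysis).** *Let $C$ be polyhedral, let $f$ be continuously differentiable near $(\rho^*,x^*)$, where $x^*\in S(\rho^*)$, and assume* (2). *Then there are neighborhoods $U$ of $\rho^*$ and $X$ of $x^*$ for which the following hold.*

(a) *For $\rho\in U$, the set $S(\rho)\cap X$ consists of one point $\xi(\rho)$, and $\xi$ is Lipschitz continuous on $U$.*

(b) *For every $\rho'$, problem* (5) *has a unique solution $\sigma(\rho')$. The mapping $\sigma$ is Lipschitz continuous, positively homogeneous, and piecewise linear. It is linear if $K$ is a subspace.*

(c) *The mapping $\xi$ is semidifferentiable at $\rho^*$, that is,*

$$\xi(\rho^*+\rho')=x^*+\sigma(\rho')+o(|\rho'|),$$

*and $DS(\rho^*\mid x^*)=\sigma$.*

(d) *If $\rho\in U$, and either $S(\rho)$ is convex or $f(\rho,\cdot)$ is monotone on $C$, then $S(\rho)=\{\xi(\rho)\}$.*

**Proof.** Translate so that $\rho^*=0$ and $x^*=0$.

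*The contraction.* By (2), there is $\alpha>0$ with $z^{\mathrm T}Mz\ge\alpha|z|^2$ on the subspace $K-K$. There, for $\tau>0$, we have $|z-\tau Mz|^2\le(1-2\tau\alpha+\tau^2\|M\|^2)|z|^2$. We can therefore fix $\tau>0$ and $\gamma\in(0,\tfrac12)$ with

$$|z-\tau Mz|\le(1-2\gamma)|z|,\qquad z\in K-K. \tag{6}$$

The remainder $e(\rho,x)=f(\rho,x)-f^*-B\rho-Mx$ vanishes at the origin together with its Jacobian. Choose $\delta>0$ so small that, on the region $|\rho|\le\delta$, $|x|\le\delta$, Lemma 1(b) applies to $(x,f(\rho,x))$ and

$$\tau|e(\rho_1,x_1)-e(\rho_2,x_2)|\le\gamma\big(|\rho_1-\rho_2|+|x_1-x_2|\big). \tag{7}$$

Let $P$ be the projection onto $K$, and put

$$\Phi(\rho,x)=P\big(x-\tau[B\rho+Mx+e(\rho,x)]\big),\qquad \Phi_0(\rho,x)=P\big(x-\tau[B\rho+Mx]\big).$$

In the region just chosen, Lemma 1(b) says that $x\in S(\rho)$ if and only if $x=\Phi(\rho,x)$. The solutions of (5) are the fixed points of $\Phi_0(\rho',\cdot)$. All these fixed points lie in $K$. For $x_1,x_2\in K$ and $\beta=\tau\|B\|+\gamma$, (6) and (7) give

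$$|\Phi(\rho_1,x_1)-\Phi(\rho_2,x_2)|\le(1-\gamma)|x_1-x_2|+\beta|\rho_1-\rho_2| \tag{8}$$

within the region. The mapping $\Phi_0$ satisfies (8) on all of $\Re^m\times K$.

Let $U=\{\rho\mid|\rho|<\gamma\delta/\beta\}$ and $X=\{x\mid|x|\le\delta\}$. Since $\Phi(0,0)=0$, (8) gives $|\Phi(\rho,x)|<\delta$ for $\rho\in U$ and $x\in K\cap X$. So $\Phi(\rho,\cdot)$ is a contraction of $K\cap X$, and its fixed point $\xi(\rho)$ is interior to $X$. Likewise, $\Phi_0(\rho',\cdot)$ has a unique fixed point $\sigma(\rho')$ for every $\rho'$. Inserting fixed points in (8) shows that $\xi$ and $\sigma$ are Lipschitz continuous with constant $\beta/\gamma$. This proves (a).

*The derivative.* Abbreviate $\xi=\xi(\rho)$ and $\sigma=\sigma(\rho)$. Then

$$|\xi-\sigma|\le|\Phi(\rho,\xi)-\Phi_0(\rho,\xi)|+|\Phi_0(\rho,\xi)-\Phi_0(\rho,\sigma)|\le\tau|e(\rho,\xi)|+(1-\gamma)|\xi-\sigma|.$$

As $|\xi|\le(\beta/\gamma)|\rho|$, it follows that $|\xi-\sigma|\le(\tau/\gamma)|e(\rho,\xi)|=o(|\rho|)$.

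Problem (5) is invariant under positive scaling, so $\sigma$ is positively homogeneous. Hence $\lambda^{-1}\xi(\lambda\rho')\to\sigma(\rho')$ uniformly on bounded sets. Any other element of $\lambda^{-1}S(\lambda\rho')$ has norm greater than $\delta/\lambda$, and does not affect the graphical limit. This proves (c).

*The linear pieces.* With the generators (4), let $L_I$ be the span of $\{a_j\mid j\in I\}$ for $I\subseteq J_0$. The conditions $z\in L_I$, $B\rho'+Mz\perp L_I$ form a square linear system, which is nonsingular by (2). Denote its solution by $R_I\rho'$. By Lemma 1(a), $\sigma$ agrees with the linear mapping $R_I$ on the polyhedral cone

$$\big\{\rho'\ \big|\ R_I\rho'\in\operatorname{cone}\{a_j\mid j\in I\},\ \ (B\rho'+MR_I\rho')^{\mathrm T}a_j\ge0\text{ for all }j\in J_0\big\}.$$

By the same lemma, every $\rho'$ lies in one of these cones: take $I=\{j\in J_0\mid(B\rho'+M\sigma(\rho'))^{\mathrm T}a_j=0\}$. If $K$ is a subspace, then $K=L_{J_0}$, and (5) says that $\sigma=R_{J_0}$. This completes (b).

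*Global uniqueness.* Suppose that $y\in S(\rho)$ differs from $\xi=\xi(\rho)$. Choose $u\ne\xi$ on the segment $[\xi,y]$ and interior to $X$. We show that $u\in S(\rho)$, contradicting (a). This is immediate if $S(\rho)$ is convex.

In the monotone case we use the argument of Minty (1962). For $c\in C\cap X$,

$$f(\rho,c)^{\mathrm T}(c-\xi)\ge f(\rho,\xi)^{\mathrm T}(c-\xi)\ge0,$$

and the same holds with $y$ in place of $\xi$. Hence $f(\rho,c)^{\mathrm T}(c-u)\ge0$. Given $b\in C$, take $c=u+\mu(b-u)$, divide by $\mu$, and let $\mu\downarrow0$ to obtain $f(\rho,u)^{\mathrm T}(b-u)\ge0$. □

## 3. Traffic Equilibrium with Elastic Demand

We recall the two models of Patriksson and Rockafellar (2003, §3). A directed network has link flows $v$ and link costs $t(\rho,v)$. Each origin-destination (OD) pair $k=(p_k,q_k)$ has a demand $d_k$. The demand function $g(\rho,\cdot)$ of the OD costs is defined on the whole space and is nonnegative, and $-g(\rho,\cdot)$ is strictly monotone. Thus $g(\rho,\cdot)$ has an inverse on its range, and $-g^{-1}(\rho,\cdot)$ is monotone.

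An equilibrium is a solution of (1) with

$$x=(v,d),\qquad f(\rho,x)=\big(t(\rho,v),\,-g^{-1}(\rho,d)\big),\qquad C=\{(Vw,d)\mid(w,d)\in D\}. \tag{9}$$

Here $w$ is a disaggregated flow, $Vw$ is the resulting total link flow, and $D$ consists of the pairs $(w,d)\ge0$ that satisfy the homogeneous linear equations below. In particular, $C$ is a polyhedral cone.

Fix an equilibrium $x^*=(v^*,d^*)$ at $\rho^*$, and let $\pi=g^{-1}(\rho^*,d^*)$ be its vector of OD costs. Raising the $k$th cost strictly lowers the nonnegative function $g_k(\rho^*,\cdot)$, so $d^*>0$. Each model has a vector $s$ of *slacks*, indexed like $w$.

In the **route model**, $w_r$ is the flow on route $r$, and the flows on the routes of pair $k$ sum to $d_k$. For such a route, $s_r$ is its cost at $(\rho^*,v^*)$ minus $\pi_k$.

In the **node-link model**, $w_{ijk}$ is the flow of commodity $k$ on link $(i,j)$. Its net inflow is $d_k$ at $q_k$, $-d_k$ at $p_k$, and zero at other nodes. The slacks are

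$$s_{ijk}=t_{ij}(\rho^*,v^*)+\pi_{ik}-\pi_{jk},$$

where the node potentials $\pi_{ik}$, such as the least costs from $p_k$, satisfy $\pi_{q_kk}-\pi_{p_kk}=\pi_k$.

In both models,

$$(f^*)^{\mathrm T}(Vw,d)=s^{\mathrm T}w,\qquad(w,d)\in D. \tag{10}$$

For routes, this follows by summing over each OD pair. For the node-link model, it follows from $\sum_{(i,j)}(\pi_{jk}-\pi_{ik})w_{ijk}=\pi_kd_k$, which is flow conservation.

The Wardrop conditions read $0\le w^*\perp s\ge0$. We say that *strict complementarity* holds if there is some $(w^*,d^*)\in D$ with $Vw^*=v^*$ such that $s$ is zero where $w^*$ is positive, and positive where $w^*$ is zero.

## 4. Sensitivity of Traffic Equilibria

### 4.1. The Critical Cone

Only one property of $K$ is needed, and it requires no decomposition formula.

**Lemma 3 (Strict Complementarity).** *In either model, strict complementarity implies that $K$ is a subspace.*

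**Proof.** Let $z\in K$. For some $\varepsilon>0$ we have $x^*+\varepsilon z=(Vw,d)$ with $(w,d)\in D$. By (10),

$$s^{\mathrm T}w=s^{\mathrm T}w^*+\varepsilon(f^*)^{\mathrm T}z=0,$$

so $w$ vanishes wherever $w^*$ does. Since $d^*>0$, the pair $(1+\eta)(w^*,d^*)-\eta(w,d)$ is nonnegative for small $\eta>0$, and so belongs to $D$. It aggregates to $x^*-\eta\varepsilon z$, whence $-z\in K$. □

### 4.2. The Sensitivity Theorem

**Theorem 4 (Sensitivity of Traffic Equilibria).** *In either model, let $x^*=(v^*,d^*)$ be an equilibrium at $\rho^*$. Suppose that $t$ and $g^{-1}$ are continuously differentiable near $(\rho^*,v^*)$ and $(\rho^*,d^*)$, respectively, and that*

$$z_v^{\mathrm T}\nabla_vt(\rho^*,v^*)z_v-z_d^{\mathrm T}\nabla_dg^{-1}(\rho^*,d^*)z_d>0,\qquad(z_v,z_d)\in(K-K)\setminus\{0\}. \tag{11}$$

(a) *For $\rho$ near $\rho^*$ there is exactly one equilibrium $\xi(\rho)$ near $x^*$. The mapping $\xi$ is Lipschitz continuous, and it is semidifferentiable at $\rho^*$ with derivative $DS(\rho^*\mid x^*)$. This derivative is given by* (5), *and is everywhere single-valued, Lipschitz continuous, positively homogeneous, and piecewise linear.*

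(b) *Under strict complementarity, $DS(\rho^*\mid x^*)$ is linear and $\xi$ is differentiable at $\rho^*$.*

(c) *Suppose that, for every $\rho$ near $\rho^*$, either $t(\rho,\cdot)$ is monotone on the feasible link flows or $S(\rho)$ is convex. Then $S(\rho)=\{\xi(\rho)\}$ near $\rho^*$, so that* (a) *and* (b) *hold for $S$ itself.*

**Proof.** For the data (9), condition (11) is (2). Parts (a) and (c) are therefore given by Theorem 2, and (b) by Theorem 2 and Lemma 3. □

We compare this statement with Theorem 8 of Patriksson and Rockafellar (2003). Smoothness of $f$ is their standing assumption, and we have kept it. Their requirement that $B$ have rank $n$ has been dropped.

Their monotonicity hypothesis is worded as holding on $K$, and its role in their proof is to make $S(\rho)$ convex. If it is read as monotonicity on the feasible set, or replaced by that convexity, Theorem 4 gives all of their conclusions. If it is read literally, (a) and (b) still give every conclusion for the equilibrium near $x^*$. The assertion that there are no other equilibria is then false, as §4.3 shows.

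The conclusions of Theorem 2 are known, and our contribution is the proof. Qiu and Magnanti (1989) obtained Lipschitz continuity and directional differentiability for traffic equilibria under (11), and Lu (2008) treats perturbations of both costs and demands.

The standard approach to the general result is presented in Dontchev and Rockafellar (2014, Chapter 2). It first establishes the reduction lemma and the unique, Lipschitz continuous solvability of the affine problem. It then passes to the nonlinear problem by the implicit function theorem of Robinson (1980) and its supplement on first-order approximations. That theorem is itself proved by a fixed point argument, built on the solution mapping of the affine problem. Christof and Wachsmuth (2017) give an elementary and much more general differentiability theorem, which takes a Lipschitz estimate and second-order epi-differentiability as hypotheses.

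The closest method is that of Dafermos (1988), who applied the projection contraction of Lions and Stampacchia (1967) to parametric problems that are locally strongly monotone. Comparing the fixed point of a contraction with that of its linearization is also classical, as is the use of index sets to find linear pieces.

The saving here comes from reducing the *nonlinear* problem to $K$ first. The contraction then needs only (2), and the single estimate (8) serves the nonlinear and affine problems alike. No implicit function theorem is needed to pass from one to the other, and the projection is never differentiated.

### 4.3. An Example

Consider the route model with one OD pair joined by two parallel links, and let

$$t_1=2+\rho_1,\qquad t_2=2+(1-v_2)^2+\rho_2,\qquad g(\rho,\pi)=\frac{2}{1+\exp(\pi-2-\rho_3)}.$$

In the coordinates $(v_1,v_2,d)$ we have $C=\operatorname{cone}\{(1,0,1),(0,1,1)\}$. At $\rho^*=0$, the point $x^*=(1,0,1)$ is a strictly complementary equilibrium, with

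$$f^*=(2,3,-2),\qquad K=\Re\,(1,0,1),\qquad B=\operatorname{diag}(1,1,-1),\qquad M=\operatorname{diag}(0,-2,2).$$

Thus $B$ has full rank and (11) holds. For each $\rho$, the cost $t(\rho,\cdot)$ is constant, hence monotone, on $K=x^*+K$, and $-g^{-1}(\rho,\cdot)$ is strictly increasing. Theorem 4 gives a differentiable local equilibrium with

$$DS(0\mid x^*)(\rho')=\tfrac12(\rho_3'-\rho_1')\,(1,0,1).$$

However, at the point $(0,1,1)$ both links cost $2$, and $g(0,2)=1$. This point is a second equilibrium at $\rho^*$. Monotonicity on $K$ alone therefore cannot replace the hypothesis of Theorem 4(c).

## 5. Final Remarks

A disaggregated flow enters the argument only as a witness of strict complementarity in Lemma 3. That the derivative is independent of the choice of route or commodity flows thus needs no separate proof. Theorem 2 applies to any fixed polyhedron, so it also covers models with fixed demands or several vehicle classes whenever its hypotheses hold. Parameters that move the feasible set are not treated here.
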